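\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,parskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title[The cost of piecewise linear martingale bounds]{The cost of piecewise linear martingale bounds for concave monitoring thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Basu and Proksch monitor runners by comparing a centred count of independent level-$\alpha$ rejections with a piecewise linear threshold. They control false alarms by adding up one error bound per line. We determine how much this union bound can lose when each line is priced by its Bernoulli Chernoff bound. For every nonnegative concave threshold on $[0,\infty)$, the best level that countably many lines can certify is at most $C\log(1/\alpha)/(1-\alpha)$ times the true false alarm probability. Here $C$ is a large absolute constant, and the order in $\alpha$ is sharp. For Brownian motion the factor is at most $3$ at all levels up to $0.1$. As the level tends to zero, its worst case lies between $\sqrt{\pi e/2}\approx2.066$ and $\sqrt{\pi/\log2}\approx2.129$. Without concavity the loss is unbounded. For $d$ independent Brownian channels and convex continuation regions, the worst-case loss is exponential in $d$, and it remains so for mixtures of exponential martingales.
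\end{abstract}
\maketitle

\section{Introduction}

A wearable sensor produces data for as long as it is worn, so a procedure that watches the data must control false alarms at all times simultaneously. The simplest way to do this is to bound the probability of crossing a straight line, choose several lines, and add up the bounds. \citet{BP} use this construction to detect fatigue in runners. Each stride is tested at a local level $\alpha$, and the centred number of rejections is plotted against a piecewise linear threshold. At late times they switch to a curved threshold derived from a mixture martingale. They note that the positions and error shares of the lines leave much room for tuning.

Adding up looks wasteful. A path that crosses one line tends to cross its neighbours too, and a long run or a small error level calls for many lines. Suppose that someone proposes an arbitrary concave threshold and computes its false alarm probability exactly. How much larger is the best level that a sum over lines can certify for it? We prove that the ratio is bounded, whatever the shape of the threshold and however small the level.

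\textbf{Our contributions:} (i) We give a finite-sample lower bound on the false alarm probability of every nonnegative concave threshold on the half-line. It shows that the worst-case loss of the union bound, with Bernoulli Chernoff prices, has the exact order $\log(1/\alpha)/(1-\alpha)$. A single line already loses this much through overshoot, so curvature costs only an absolute constant. (ii) For Brownian motion we locate the worst-case constant at small levels to within about three per cent, and we give a rule for placing the lines. (iii) We show that concavity cannot be weakened to monotonicity, and that the loss for $d$ pooled Brownian channels is exponential in $d$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:prelim} gives the definitions and discusses earlier work. The results are stated in Section~\ref{sec:results} and proved in the Appendix.

\section{Basic model assumptions}\label{sec:model}

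We work under the overall null hypothesis of \citet{BP}. The local tests reject independently, each with probability exactly $\alpha\in(0,1)$. Errors from estimating their critical values are outside this model. Let $S_n$ be the number of rejections among the first $n$ tests, and put
\[
M_n=S_n-\alpha n,\qquad Z_n=(S_n,\,n-S_n).
\]
A \emph{threshold} is a function $\Gamma:[0,\infty)\to[0,\infty)$. Its false alarm probability is
\[
P_\alpha(\Gamma)=\PP\big(\exists n\ge1:\ M_n>\Gamma(n)\big).
\]
A concave threshold is nondecreasing, and $\Gamma(t)/t$ is nonincreasing.

We write $\bar q=1-q$ and $\kl(p,q)=p\log(p/q)+\bar p\log(\bar p/\bar q)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\section{Mathematical preliminaries}\label{sec:prelim}

A nonzero point $z=(k,f)\in[0,\infty)^2$ represents $k$ rejections and $f$ acceptances. Put $n_z=k+f$, $q_z=k/n_z$ and $G(z)=n_z\kl(q_z,\alpha)$. For $q\in(\alpha,1)$, the log-likelihood ratio of $q$ against $\alpha$ is the linear form
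\begin{equation}\label{eq:ell}
\ell_q(z)=k\log\frac q\alpha+f\log\frac{\bar q}{\bar\alpha}=G(z)-n_z\kl(q_z,q).
\end{equation}
The \emph{alarm set} of $\Gamma$ is $\cA=\{z=(k,f)\in\mathbb N_0^2:\ k-\alpha(k+f)>\Gamma(k+f)\}$.

\begin{definition}[Lines and their prices]
For $q\in(\alpha,1)$ and $\Delta>0$, the \emph{line} $(q,\Delta)$ has \emph{price} $\Delta$. It \emph{covers} the points $z$ with $\ell_q(z)\ge\log(1/\Delta)$. The \emph{union bound level} $U_\alpha(\Gamma)$ is the infimum of the total prices of countable families of lines that cover $\cA$, or $1$ if that is smaller.
\end{definition}

With $\lambda_q=\log(q\bar\alpha/(\alpha\bar q))$, the line $(q,\Delta)$ covers $Z_n$ exactly when
\begin{equation}\label{eq:line}
M_n\ge\frac{\log(1/\Delta)+n\kl(\alpha,q)}{\lambda_q}.
\end{equation}
By Ville's inequality for the martingale $e^{\ell_q(Z_n)}$, this ever happens with probability at most $\Delta$. Hence $P_\alpha(\Gamma)\le U_\alpha(\Gamma)$. We call $U_\alpha/P_\alpha$ the \emph{loss}.

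\begin{remark}
\citet{BP} charge the line $a+bn$ its Hoeffding price $e^{-8ab}$, which does not depend on $\alpha$. The price in \eqref{eq:line} is never larger, because $\kl(\alpha,q)\le\lambda_q^2/8$. For a fixed $\alpha\ne1/2$ this refinement is necessary, since already for one line of small slope the correct exponent is about $2ab/(\alpha\bar\alpha)$. We return to the Hoeffding prices in Section~\ref{sec:properties}.
\end{remark}

\begin{definition}[Brownian version]
Let $W$ be standard Brownian motion in $\R^d$, and let $K\subset[0,\infty)\times\R^d$. Put $P(K)=\PP(\exists t>0:(t,W_t)\notin K)$ and $\ell_\theta(t,x)=\theta\cdot x-|\theta|^2t/2$. The half-space $\{\ell_\theta\ge\log(1/\Delta)\}$ has price $\Delta$. Define $U(K)$ as before, using covers of the alarm set $\{(t,x)\notin K:t>0\}$.
\end{definition}

For $d=1$ and $K=\{x\le g(t)\}$ with a threshold $g$, we write $P(g)$ and $U(g)$. The relevant half-planes then lie above lines $a+bt$ with $a,b>0$, and their price $e^{-2ab}$ is the exact crossing probability. In this case the whole loss comes from adding up.

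\subsection{Related literature}

\subsubsection{Union bounds over lines}
The method goes back to \citet{DR}. \citet{H20} give general line-crossing inequalities, and \citet{H21} combine them under the name \emph{stitching}. The closest earlier result is Theorem~3 of \citet{H21}, which uses stitching to bound the crossing probability of a strictly concave boundary on a finite time range. That is an upper bound, and the loss of stitching is assessed there numerically. We know of no earlier converse that holds uniformly over concave boundaries.

\subsubsection{Mixtures and the law of the iterated logarithm}
A mixture of exponential martingales \citep{RS} is jointly convex in time and position. Every one-sided mixture threshold is therefore concave and is covered by our results. Mixture boundaries cannot be improved within the sub-Gaussian class \citep[Section~3.6]{H21}, but this does not say how well they approximate a given boundary. \citet{B14} matches his iterated logarithm bound by an anti-concentration inequality. His result concerns one shape and allows constant factors in the \emph{height} of the threshold, which change the level by a power. We treat all concave shapes and allow a constant factor only in the \emph{level}. The slack in a single application of Ville's inequality is analysed by \citet{dlP}.

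\subsubsection{Curved boundaries for Brownian motion}
We use the tangent approximation \citep{S67,L86} and the principal eigenvalue of the killed Ornstein--Uhlenbeck process \citep{Br,U80}. Lemma~\ref{le:kolm} is a quantitative form of these classical arguments, and we claim no novelty for it. Lemma~\ref{le:hit} is a binomial counterpart. The main new steps are the covering arguments in Lemmas~\ref{le:local}, \ref{le:cover} and~\ref{le:arc}.

\subsubsection{Two-part codes}
Replacing a mixture by a maximum over a grid is familiar from the minimum description length principle. So is the constant $\sqrt{\pi e/2}$, about $1.05$ bits, which results from an evenly spaced grid in the Fisher metric; see \citet[Chapter~10]{G07}. That asymptotic comparison concerns code lengths. Here the comparison is with the true crossing probability, and the boundary need not be smooth or come from a mixture.

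\section{Theoretical results}\label{sec:results}

Put
\[
\Lambda=\Lambda(\alpha)=\frac{\log(1/\alpha)}{1-\alpha}>1 .
\]
At the value $\alpha=0.2$ recommended by \citet{BP}, $\Lambda\approx2.01$.

\begin{theorem}\label{thm:bern}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Every concave threshold $\Gamma$ satisfies
\[
\frac{U_\alpha(\Gamma)}{10^5\,\Lambda(\alpha)}\le P_\alpha(\Gamma)\le U_\alpha(\Gamma).
\]
\item[(b)] For every $\eta>0$ there is an affine threshold $\Gamma$ with $0<P_\alpha(\Gamma)<\eta$ and $U_\alpha(\Gamma)\ge(\Lambda(\alpha)-\eta)P_\alpha(\Gamma)$.
\end{itemize}
\end{theorem}

A constant factor in the level means that the heights agree to first order as the level tends to zero.

\begin{corollary}\label{cor:height}
Let $\Gamma$ be a concave threshold with $P_\alpha(\Gamma)\le\delta$, where $0<\delta<(10^5\Lambda)^{-1}$. There are lines of total price at most $\delta$ whose lower envelope is at most
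\[
\frac{\log(1/\delta)}{\log(1/\delta)-\log(10^5\Lambda)}\,\big(\Gamma(n)+1\big)
\]
at every time $n$ at which $M_n>\Gamma(n)$ is possible.
\end{corollary}

We have not optimised the constant $10^5$, and it makes Theorem~\ref{thm:bern}(a) uninformative at customary levels. In the Brownian limit the constant is small and can be located closely.

\begin{theorem}\label{thm:bm}
\leavevmode
\begin{itemize}
\item[(a)] Every concave threshold $g$ with $P(g)<1$ satisfies
\[
U(g)\le\frac43\sqrt{\frac{\pi}{\log2}}\;\log\frac1{1-P(g)} .
\]
In particular, $U(g)\le3P(g)$ whenever $P(g)\le0.1$.
\item[(b)] Let $g_\beta(t)=\beta\sqrt t$ on $[1,e]$, continued on both sides by its tangents. As $\beta\to\infty$, $P(g_\beta)\to0$ and $U(g_\beta)/P(g_\beta)\to\sqrt{\pi e/2}$.
\item[(c)] With the supremum taken over concave thresholds,
\[
\sqrt{\frac{\pi e}2}\le\lim_{\delta\downarrow0}\ \sup_{P(g)\le\delta}\frac{U(g)}{P(g)}\le\sqrt{\frac\pi{\log2}} .
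\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:long}
Fix $\alpha\in(0,1)$ and a concave threshold $g$ with $g(0)>0$, $\lim_{t\to\infty}g(t)/t>0$ and $P(g)\le0.1$. Then $\Gamma_T(t)=\sqrt{\alpha\bar\alpha T}\,g(t/T)$ satisfies
\[
\limsup_{T\to\infty}U_\alpha(\Gamma_T)/P_\alpha(\Gamma_T)\le3 .
\]
\end{corollary}

Monotone thresholds can defeat the union bound completely.

\begin{proposition}\label{prop:mono}
For all $\alpha,\delta\in(0,1)$ there is a nondecreasing threshold with $P_\alpha(\Gamma)\le\delta$ and $U_\alpha(\Gamma)=1$.
\end{proposition}

\citet{BP} also propose pooling many joints and sensors. If one count is kept for each of $d$ independent channels, the scaling limit is Brownian motion in $\R^d$, and concave thresholds become convex continuation regions.

\begin{theorem}\label{thm:dim}
Consider closed convex sets $K\subset[0,\infty)\times\R^d$ that contain $[0,\infty)\times\{0\}$.
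\begin{itemize}
\item[(a)] There is an absolute constant $C$ such that $U(K)\le C^dP(K)$ for all $d\ge1$ and all such $K$.
\item[(b)] For $d\ge2$ there are such sets, with $P(K)>0$ arbitrarily small, for which $U(K)\ge(7/6)^{d-1}P(K)$. The same lower bound holds for the total mass of every measure $\mu$ on $\R^d$ that satisfies $\int e^{\ell_\theta(z)}\mu(d\theta)\ge1$ on the alarm set.
\end{itemize}
\end{theorem}

\subsection{Properties of the bounds}\label{sec:properties}

The piecewise linear bound of \citet{BP} does not involve $\alpha$, and its level is unchanged by Brownian rescaling. With the best choice of lines, their argument therefore certifies the level $U(g)$ for the threshold $\frac12\sqrt T g(t/T)$, for all $\alpha$ and $T$. By Donsker's theorem at $\alpha=1/2$, no number below $P(g)$ is valid in this generality. So for concave $g$ with $P(g)\le0.1$, no method of the same generality can improve the optimally tuned bound by more than a factor of $3$.

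The tuning does matter. Let $g$ be the minimum of the tangents to $\beta\sqrt t$ at $t_1<\dots<t_p$. The sum of the prices is $pe^{-\beta^2/2}$, whereas Lemma~\ref{le:kolm}(b) and \eqref{eq:coord} below give
\[
P(g)\le e^{-\beta^2/2}\Big[1+\sum_{j=1}^{p-1}\Big(2\Phi\big(\beta\sinh(\tfrac14\log(t_{j+1}/t_j))\big)-1\Big)\Big].
\]
The default in \citet{BP} is ten equidistant nodes and nominal level $0.1$. Then $t_{j+1}/t_j\le j/(j-1)$ for $j\ge2$, and the display gives $P(g)<0.034$.

\subsection{Monitoring procedures}

The following rule gives the upper bounds in Theorem~\ref{thm:bm}(a) and (c), for a suitable offset $s_0$.

\begin{algo}[Placing the lines]\label{alg}
Given a concave threshold $g$ with $P(g)<1$, put
\[
c(t)=\frac{g(t)}{\sqrt t},\qquad s(t)=\int_1^t\frac{c(r)}{2r}\,dr,\qquad h=\sqrt{8\log2}.
\]
\begin{enumerate}
\item Choose $s_0\in[0,h)$, and define nodes by $s(t_j)=s_0+jh$ for $j\in\mathbb Z$.
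\item For each $j$, let $a+bt$ be the chord of $g$ over $[t_j,t_{j+1}]$. Let $r$ be the point of this interval nearest to $a/b\in[0,\infty]$.
\item Use the line $t\mapsto\frac12(a+br)(1+t/r)$. It is the chord itself when $r=a/b$.
\end{enumerate}
\end{algo}

Where $c$ varies slowly, the nodes satisfy $\log(t_{j+1}/t_j)\approx4.7/c$. They are thus locally geometric, with a ratio that shrinks as the standardised threshold rises.

\section{Conclusion}

For a fixed local level and concave thresholds, well-placed lines lose only a constant factor in the false alarm probability. Larger gains require non-concave thresholds, several channels, or a statistic other than the total count. Concavity is needed on the whole half-line, so a threshold that is switched off during some period is not covered as it stands. We have not determined the exact limit in Theorem~\ref{thm:bm}(c), or the base of the exponential in Theorem~\ref{thm:dim}.

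\appendix
\begin{center}{\large\bf Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:bern}}

\subsection{Outline}
For a lattice point $z$, let $\pi(z)=\PP(Z_{n_z}=z)$. We compare both $P_\alpha$ and $U_\alpha$ with
\[
J=\sum_{z\in\cA}\kl(q_z,\alpha)\,\pi(z).
\]
\begin{enumerate}
\item Lemma~\ref{le:hit} bounds $J$ in terms of $P_\alpha$, by an $L^2$ contraction argument.
\item Lemma~\ref{le:local} places a parallelogram around an alarm point. By concavity, at least half of its lattice points are alarm points. Their contribution to $J$ pays for one line.
\item Lemma~\ref{le:cover} selects disjoint parallelograms, as in Vitali's covering lemma, and shows that their lines cover $\cA$.
\end{enumerate}

\subsection{Three lemmas}

\begin{lemma}\label{le:hit}
Every threshold satisfies $1-P_\alpha(\Gamma)\le\exp(-J/(6\Lambda))$.
\end{lemma}

\begin{proof}
Fix $n$, and write $\pi_k=\PP(S_n=k)$, $x_k=k-\alpha n$ and $r_k=\alpha\bar\alpha\,\PP(S_{n-1}=k)$. For a function $u$, put $\|u\|_n^2=\E u(S_n)^2$ and $Tu(k)=\alpha u(k+1)+\bar\alpha u(k)$. Conditioning on $S_{n-1}$ gives
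\[
\|u\|_n^2-\|Tu\|_{n-1}^2=\sum_{k=0}^{n-1}r_k\big(u(k+1)-u(k)\big)^2=:\mathcal E(u).
\]
The Efron--Stein inequality gives $\Var u(S_n)\le n\mathcal E(u)$.

Since $nr_k=\alpha(n-k)\pi_k=\bar\alpha(k+1)\pi_{k+1}$, we have
\[
\frac1{\pi_{k+1}}=\frac1{\pi_k}+\frac{x_k+\bar\alpha}{nr_k}\ge\frac1{\pi_k}+\frac{x_k}{nr_k}\qquad(k<n).
\]
For $x_k>0$ and any function $v$, the Cauchy--Schwarz inequality therefore yields
\[
x_k\pi_{k+1}v(k+1)^2\le x_k\pi_kv(k)^2+nr_k\big(v(k+1)-v(k)\big)^2 .
\]
Suppose that an alarm is possible at time $n$, and let $m$ be the smallest count that raises it. Sum the last inequality from the first $k$ with $x_k>0$ up to $m-1$. At that first index $x_k\le1$, and $x_{k+1}=x_k+1$ throughout. Hence
\begin{equation}\label{eq:trace}
x_m\pi_mv(m)^2\le\sum_{k\le m}\pi_kv(k)^2+n\mathcal E(v).
\end{equation}
Put $w_n=x_m\pi_m+\PP(S_n>m)$, and $w_n=0$ if no alarm is possible. Taking $v=1$ shows that $w_n\le1$.

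Now let $u$ vanish on $\{k\ge m\}$. Apply \eqref{eq:trace} to $v=u-\E u(S_n)$ and add $\sum_{k>m}\pi_kv(k)^2$ to both sides. This gives
\[
w_n(\E u(S_n))^2\le\Var u(S_n)+n\mathcal E(u)\le2n\mathcal E(u).
\]
Thus $w_n\|u\|_n^2\le3n\mathcal E(u)$, which means $\|Tu\|_{n-1}^2\le(1-w_n/(3n))\|u\|_n^2$.

Let $u_n(k)$ be the probability of no alarm at times $n,\dots,N$, given $S_n=k$. It vanishes on the alarm counts, and $0\le u_{n-1}\le Tu_n$. Iterating from $\|u_N\|_N\le1$ and letting $N\to\infty$, we obtain
\begin{equation}\label{eq:surv}
1-P_\alpha(\Gamma)\le\exp\Big(-\sum_n\frac{w_n}{6n}\Big).
\end{equation}

It remains to compare this sum with $J$. Summation by parts, with $\pi_{n+1}=0$, and the bound $x_k\le\bar\alpha k$ give
\[
w_n=\sum_{k=m}^nx_k(\pi_k-\pi_{k+1})=\sum_{k=m}^nx_k\pi_k\frac{x_k+\bar\alpha}{\bar\alpha k+\bar\alpha}\ge\sum_{k=m}^n\frac{x_k^2}{\bar\alpha k}\pi_k .
\]
The function $y\mapsto\log y/(1-1/y)$ is increasing on $(1,\infty)$. So for $q=k/n>\alpha$,
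\[
\kl(q,\alpha)=\int_\alpha^q\frac{q-r}{r(1-r)}\,dr\le\frac{q-\alpha}{\bar\alpha}\log\frac q\alpha\le\Lambda\frac{(q-\alpha)^2}{\bar\alpha q}=\frac\Lambda n\cdot\frac{x_k^2}{\bar\alpha k}.
\]
Hence $J\le\Lambda\sum_nw_n/n$, and \eqref{eq:surv} completes the proof.
\end{proof}

Call $z=(k,f)\in\cA$ \emph{regular} if $f\ge1$ and $G(z)\ge1$. Every alarm point has $k\ge1$. For regular $z$, put $q=q_z$, $\sigma_z^2=kf/n_z=n_zq\bar q$ and $\eps=1/12$, and define
\[
V_z=\big\{v\in\R^2:\ |\ell_q(v)|\le\eps,\ |\bar qv_1-qv_2|\le\eps\sigma_z\big\},\qquad R_z=z+V_z .
\]

\begin{lemma}\label{le:local}
Let $\Gamma$ be concave, and let $y,z$ be regular.
\begin{itemize}
\item[(a)] All points $z'\in R_z$ have $n_{z'}\ge n_z/2$. The points of $\cA\cap R_z$ contribute at least $e^{-G(z)}/1920$ to $J$.
\item[(b)] If $R_y\cap R_z\ne\emptyset$, then $\ell_{q_z}(y)\ge G(y)-1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
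Drop the subscript $z$, and write $G=G(z)$ and $D=G/n$. Put $A=\log(q/\alpha)>0$, $B=\log(\bar\alpha/\bar q)>0$ and $\lambda=A+B$. Then $D=qA-\bar qB$.

\emph{The size of $V$.} We have
\[
G=k(A-1+e^{-A})+f(e^B-1-B)\ge\frac{kA^2}{2+A}+\frac{fB^2}2 .
\]
Since $G\ge1$, this gives $B\sqrt f\le2G$. Also $\xi=A\sqrt k$ satisfies $\xi^2\le(2+\xi)G$, so $\xi\le2G$. As $\sigma^2\le\min(k,f)$, we conclude that $\lambda\sigma\le4G$.

Write $r(v)=\bar qv_1-qv_2$. The map $v\mapsto(\ell_q(v),r(v))$ has determinant $-D$, and
\[
Dv_1=q\,\ell_q(v)-Br(v),\qquad Dv_2=\bar q\,\ell_q(v)-Ar(v).
\]
Moreover $B=q\lambda-D$ and $A=\bar q\lambda+D$. For $v\in V$ it follows that
\[
\frac{|v_1|}k\le\eps\,\frac{1+\lambda\sigma}G\le\frac12,\qquad
\frac{|v_2|}f\le\eps\Big(\frac{1+\lambda\sigma}G+\frac\sigma f\Big)\le\frac12 .
\]
So each coordinate of $z'=z+v$ lies between $1/2$ and $3/2$ times the corresponding coordinate of $z$. The same is then true of $n'=n_{z'}$ relative to $n$, and of $\sigma_{z'}^2$ relative to $\sigma^2=(1/k+1/f)^{-1}$. Since $r(z)=0$,
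\begin{equation}\label{eq:qclose}
|q_{z'}-q|=|r(v)|/n'\le\eps\sigma/n' .
\end{equation}

\emph{Part (a).} The inequality $\kl(p,q)\le(p-q)^2/(q\bar q)$ and \eqref{eq:qclose} give $n'\kl(q_{z'},q)\le2\eps^2$. By \eqref{eq:ell},
\[
G-\eps\le G(z')\le G+\eps+2\eps^2<G+0.1 .
\]
In particular $\kl(q_{z'},\alpha)=G(z')/n'\ge3D/5$. For lattice points with positive coordinates, the Stirling bound of \citet[Lemma~4.7.1]{Ash} states that $\pi(z')\ge e^{-G(z')}/(\sqrt8\,\sigma_{z'})$. Hence every lattice point of $R_z$ satisfies
\[
\pi(z')\ge\frac{e^{-G-0.1}}{\sqrt{12}\,\sigma}\ge\frac{e^{-G}}{4\sigma}.
\]

We count lattice points by the argument of \citet{Bl}. The set $V/2$ has area $\eps^2\sigma/D$, so by averaging, some translate of it contains at least that many lattice points. Their differences from one of them lie in $V$. Thus $V$ contains at least $\eps^2\sigma/D$ lattice points.

The function $(k,f)\mapsto k-\alpha(k+f)-\Gamma(k+f)$ is convex and is positive at $z$. For each lattice point $v\in V$, at least one of $z+v$ and $z-v$ is therefore in $\cA$. The contribution to $J$ is at least
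\[
\frac{\eps^2\sigma}{2D}\cdot\frac{3D}5\cdot\frac{e^{-G}}{4\sigma}=\frac{e^{-G}}{1920}.
\]

\emph{Part (b).} Let $z'\in R_y\cap R_z$. Then $n_y,n_z\le2n'$ and $\sigma_y^2\le3\sigma_z^2$. Applying \eqref{eq:qclose} twice gives $|q_y-q_z|\le3\eps\sigma_z/n'$. Hence
\[
n_y\kl(q_y,q_z)\le9\eps^2n_yn_z/n'^2\le36\eps^2=1/4,
\]
and \eqref{eq:ell} gives the claim.
\end{proof}

\begin{lemma}\label{le:cover}
Every concave threshold satisfies $U_\alpha(\Gamma)\le15000\,J$.
\end{lemma}

\begin{proof}
We may assume that $J<\infty$. Since $\Gamma(t)/t$ is nonincreasing, positive integer multiples of alarm points are alarm points. If some $z\in\cA$ has $f\ge1$ and $G(z)<1$, then a multiple of it is regular with $G<2$. Lemma~\ref{le:local}(a) then gives $U_\alpha\le1\le1920e^2J\le15000J$. So assume that all alarm points with $f\ge1$ are regular.

The alarm points with $f=0$, if there are any, are the points $(k,0)$ with $k\ge k_0$, for some $k_0$. They contribute $\Lambda\alpha^{k_0}\ge\alpha^{k_0}$ to $J$. The single line $(q,(\alpha/q)^{k_0})$ covers them all, and for $q$ near $1$ its price is at most $2J$.

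Since the series $J$ converges, Lemma~\ref{le:local}(a) shows that only finitely many regular points have $G$ below any given bound. List the regular points in nondecreasing order of $G$. Select a point if its parallelogram is disjoint from those of all previously selected points. To each selected $z$, assign the line $(q_z,e^{1/4-G(z)})$.

For any regular $y$, the set $R_y$ meets $R_z$ for some selected $z$ with $G(z)\le G(y)$. By Lemma~\ref{le:local}(b), the line of $z$ covers $y$. By disjointness and Lemma~\ref{le:local}(a), the total price of all lines is at most $(1920e^{1/4}+2)J$.
\end{proof}

\subsection{Proof of the theorem}

\emph{Part (a).} Lemmas~\ref{le:hit} and~\ref{le:cover} give
\begin{equation}\label{eq:main}
U_\alpha(\Gamma)\le90000\,\Lambda\log\frac1{1-P_\alpha(\Gamma)} .
\end{equation}
This proves the claim when $P_\alpha(\Gamma)\le10^{-5}$. Otherwise it follows from $U_\alpha\le1$.

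\emph{Part (b).} We use the classical Cram\'er--Lundberg overshoot correction. Let $A=\log(q/\alpha)$ and $B=\log(\bar\alpha/\bar q)$, and choose $q$ so that $A/B$ is irrational. Such $q$ exist arbitrarily close to $1$. Put
\[
z_n=(\lfloor qn\rfloor,\,n-\lfloor qn\rfloor),\qquad y_n=\ell_q(z_n)-1/n\to\infty .
\]
For large $n$, let $\Gamma_n$ be the affine threshold with alarm set $\{\ell_q>y_n\}$. This set contains $z_n$. By \eqref{eq:ell}, a line covering $z_n$ costs at least $e^{-G(z_n)}$, and $G(z_n)=y_n+O(1/n)$. Thus $U_\alpha(\Gamma_n)\ge(1-o(1))e^{-y_n}$.

Under rejection probability $q$, the process $\ell_q(Z_\cdot)$ is a non-arithmetic random walk with positive drift. By a change of measure, $P_\alpha(\Gamma_n)=e^{-y_n}\E_qe^{-O_n}$, where $O_n$ is its overshoot over $y_n$. By the renewal theorem \citep[Chapters~XI and~XII]{Fe}, $O_n$ converges in law to the density $\PP_q(H>x)/\E_qH$, where $H$ is the first ascending ladder height. We have $H\le A$ and $\E_qH\ge qA$. Therefore
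\[
\liminf_n\frac{U_\alpha(\Gamma_n)}{P_\alpha(\Gamma_n)}\ge\frac{qA}{1-e^{-A}},
\]
and the right-hand side tends to $\Lambda$ as $q\to1$.\hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{cor:height}]
By \eqref{eq:main}, $U_\alpha(\Gamma)<10^5\Lambda\delta<1$. So there is a cover $(q_j,\Delta_j)$ with $\sum\Delta_j\le10^5\Lambda\delta$. Let $\kappa>1$ be the fraction in the statement. Then $\sum\Delta_j^\kappa\le(\sum\Delta_j)^\kappa\le\delta$. Replacing $\Delta_j$ by $\Delta_j^\kappa$ multiplies the right-hand side of \eqref{eq:line} by at most $\kappa$. Finally, the smallest value of $M_n$ that raises an alarm is at most $\Gamma(n)+1$, and one of the original lines covers it.
\end{proof}

\section{Proof of Theorem~\ref{thm:bm}}

Let $g$ be a concave threshold with $P(g)<1$, and let $c$, $s$ and $h$ be as in Algorithm~\ref{alg}. By the zero-one laws for Brownian motion, $c(t)\to\infty$ as $t\to0$ and as $t\to\infty$. So $s$ is an increasing bijection from $(0,\infty)$ onto $\R$. The role of $J$ is now played by Kolmogorov's integral
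\[
I(g)=\int_0^\infty\frac{c(t)\varphi(c(t))}{2t}\,dt=\int\varphi(c)\,ds .
\]

We use the following standard fact, in any dimension. The process $X_u=e^{-u/2}W_{e^u}$ is stationary and reversible, with Dirichlet form $\frac12\E|\nabla f(X)|^2$ for a standard normal $X$. Let $O$ be open, and suppose that $\nu\,\E f(X)^2\le\E|\nabla f(X)|^2$ for all $f\in C_c^\infty(O)$. Then the semigroup killed on leaving $O$ has $L^2$ norm at most $e^{-\nu\eta/2}$ at time $\eta$. Given such pairs $(O_i,\nu_i)$ on consecutive intervals of length $\eta$, the Markov property gives
\begin{equation}\label{eq:spectral}
\PP(X_u\in O_i\text{ throughout the $i$th interval, for all }i)\le\exp\Big(-\frac\eta2\sum_i\nu_i\Big).
\end{equation}

\begin{lemma}\label{le:kolm}
Put $\rho(c)=1+\int_{-\infty}^c\Phi^2/\varphi$ and $\kappa(c)=c\varphi(c)\rho(c)$.
\begin{itemize}
\item[(a)] We have $I(g)\le\sup_t\kappa(c(t))\cdot\log\frac1{1-P(g)}$. Moreover $\kappa\le4/3$ on $(0,\infty)$, and $\kappa(c)\to1$ as $c\to\infty$.
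\item[(b)] If $g$ is the minimum of finitely many lines with positive coefficients, then $P(g)\le I(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $f\in C_c^\infty(-\infty,c)$ we have $\E f(X)=-\int f'\Phi$. The Cauchy--Schwarz and Gaussian Poincar\'e inequalities give $\E f(X)^2\le\rho(c)\,\E f'(X)^2$. Apply \eqref{eq:spectral} to step functions that approximate $c(e^u)$ strictly from above on compact intervals. This yields
\[
\int_0^\infty\frac{dt}{2t\,\rho(c(t))}\le\log\frac1{1-P(g)},
\]
and hence the first claim. Since $(1/(c\varphi))'=(1-c^{-2})/\varphi$, l'H\^opital's rule gives $\kappa\to1$.

It remains to show that $4/(3c\varphi(c))-\rho(c)\ge0$. This function decreases on $(0,1]$. On $[1,\infty)$ it is at least $4/(3c\varphi(c))-\rho(1)-\int_1^c1/\varphi$, which is smallest at $c=2$. There it equals
\[
\sqrt{2\pi}\Big(\frac23e^2-\int_1^2e^{x^2/2}dx\Big)-\rho(1)>3.48-\rho(1),
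\]
because the integral is $3.5339\ldots$ by its power series. On $(-\infty,0]$ we have $\Phi/\varphi\le\sqrt{\pi/2}$, so $\int_{-\infty}^0\Phi^2/\varphi\le1/2$. On $[0,1]$ the integrand increases, and an upper Riemann sum with three cells gives
\[
\rho(1)\le\tfrac32+\tfrac13(1.06+1.75+2.93)<3.42 .
\]

(b) Suppose that $W$ first meets $g$ on the piece $a+bt$. Since $g$ lies below this line everywhere, that time is also the first passage time of the line. By the Bachelier--L\'evy formula, its density on the piece is
\[
at^{-3/2}\varphi(c(t))=\Big(\frac{c(t)}{2t}-c'(t)\Big)\varphi(c(t)).
\]
Integrate over all pieces, and note that $\int_0^\infty c'\varphi(c)\,dt=0$.
\end{proof}

Along a line $a+bt$, the function $x(t)=b\sqrt t-a/\sqrt t$ satisfies
\begin{equation}\label{eq:coord}
\frac{(a+bt)^2}t=4ab+x(t)^2,\qquad x'(t)=\frac{a+bt}{2t^{3/2}} .
\end{equation}
So when $g$ is a line, $e^{-c^2/2}$ is a Gaussian curve of unit width in the variable $s$, and its height is the price of the line.

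\begin{lemma}\label{le:arc}
For some offset, the lines of Algorithm~\ref{alg} cover the alarm set of $g$ at total price at most $\sqrt{\pi/\log2}\;I(g)$.
\end{lemma}

\begin{proof}
Put $F=e^{-c^2/2}$. Consider consecutive nodes $t_1<t_2$ with chord $a+bt$. Here $a,b\ge0$, and the chord lies below $g$ on $[t_1,t_2]$. Put $x_i=x(t_i)$. By \eqref{eq:coord},
\[
0<x_2-x_1\le s(t_2)-s(t_1)=h,\qquad F(t_i)=e^{-2ab}e^{-x_i^2/2}.
\]
We claim that the chosen line lies below $g$ on $[t_1,t_2]$ and costs at most $F(t_1)+F(t_2)$.

If $a/b<t_1$, the chosen line meets the chord at $t_1$ and has smaller slope. Its price is $F(t_1)$. If $a/b>t_2$, it meets the chord at $t_2$ and has larger slope. Its price is $F(t_2)$.

In the remaining case the line is the chord, and $x_1\le0\le x_2$. We need $e^{-x_1^2/2}+e^{-x_2^2/2}\ge1$. It suffices to treat $-x_1=h(1-y)/2$ and $x_2=h(1+y)/2$ with $|y|\le1$. The sum then equals $2^{-y^2}\cosh(2y\log2)$. Its logarithm is concave as a function of $y^2$, and takes the values $0$ and $\log(17/16)$ at the endpoints. This proves the claim.

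The total price is thus at most $2\sum_jF(t_j)$. Its average over $s_0\in[0,h)$ is
\[
\frac2h\int F\,ds=\frac{2\sqrt{2\pi}}h\,I(g)=\sqrt{\frac\pi{\log2}}\;I(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
(a) Combine Lemmas~\ref{le:kolm}(a) and~\ref{le:arc}. For $P\le0.1$ we have $\log\frac1{1-P}\le1.054P$, and $\frac43\cdot2.129\cdot1.054<3$.

(c) Since $1-\Phi(c(t))\le P(g)$ for every $t$, $\inf_tc(t)\to\infty$ uniformly as $P(g)\to0$. So Lemma~\ref{le:kolm}(a) gives
\begin{equation}\label{eq:IP}
I(g)\le(1+o(1))P(g),
\end{equation}
uniformly in $g$. With Lemma~\ref{le:arc}, this proves the upper bound. The lower bound follows from (b).

(b) By \eqref{eq:coord}, each of the two linear ends contributes $e^{-\beta^2/2}/2$ to $I$. Hence
\[
I(g_\beta)=e^{-\beta^2/2}\Big(1+\frac\beta{2\sqrt{2\pi}}\Big).
\]
The threshold $g_\beta$ is a decreasing limit of minima of finitely many tangents, which agree with it outside $[1,e]$. So Lemma~\ref{le:kolm}(b) gives $P(g_\beta)\le I(g_\beta)$. Together with \eqref{eq:IP}, this shows that $P(g_\beta)\sim\beta e^{-\beta^2/2}/(2\sqrt{2\pi})$. It remains to prove that $U(g_\beta)\sim\frac14\sqrt e\,\beta e^{-\beta^2/2}$.

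Write a line as $a+bt=\gamma\sqrt t\cosh(\frac12\log(t/t_0))$, with $\gamma=2\sqrt{ab}$ and $t_0=a/b$. Its price is $e^{-\gamma^2/2}$.

For the upper bound, split $[1,e]$ into $m=\lceil\beta/4\rceil$ intervals of equal logarithmic length. Their chords have $\beta^2-\gamma^2=\beta^2\tanh^2(1/(4m))\le1$. Adding the two end tangents gives $U(g_\beta)\le(m\sqrt e+2)e^{-\beta^2/2}$.

For the lower bound, take a cover of finite total price. Only finitely many of its lines have $\gamma\le\beta+1$. So at each $t\in[1,e]$, some line is at most $\beta\sqrt t$. A line with $\gamma\le\beta$ has this property on an interval of logarithmic length
\[
L=4\operatorname{arsinh}(x/\gamma)\le4x/\gamma,\qquad x=\sqrt{\beta^2-\gamma^2}.
\]
Since $e^{x^2/2}\ge\sqrt e\,x$, its price is at least $\frac14\sqrt e\,\gamma Le^{-\beta^2/2}$. The lengths $L$ add up to at least $1$. If all lines have $\gamma\ge\beta-1$, the total price is therefore at least $\frac14\sqrt e(\beta-1)e^{-\beta^2/2}$. Otherwise a single line costs at least $e^{\beta-1/2}e^{-\beta^2/2}$, which is larger.
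\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Donsker's theorem gives $\liminf P_\alpha(\Gamma_T)\ge P(g)>0$, because strict crossing on a compact interval is an open event.

Take a nearly optimal cover for $g$, and lower its intercepts slightly. Add the lines $g(0)/2+Rt$ and $R+b_\infty t/2$, where $b_\infty=\lim g(t)/t$ and $R$ is large. These lie strictly below $g$ near $0$ and near $\infty$, respectively. By compactness we obtain a finite cover whose price is arbitrarily close to $U(g)$.

Put $v=\alpha\bar\alpha$. A line $a+bt$ rescales to $a\sqrt{vT}+bt\sqrt{v/T}$. Since $\kl(\alpha,q)\sim v\lambda_q^2/2$ as $q\downarrow\alpha$, the rescaled line has the form \eqref{eq:line} with $\lambda_q\sim2b/\sqrt{vT}$. Its price tends to $e^{-2ab}$. Thus $\limsup U_\alpha(\Gamma_T)\le U(g)\le3P(g)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mono}}

Let $c_j=\sqrt{2\log(j\log j)}$. Then $\sum e^{-c_j^2/2}$ diverges, while $\sum(1-\Phi(c_j))$ converges. Choose $j_0\ge3$ with $3\sum_{j\ge j_0}(1-\Phi(c_j))\le\delta$. For increasing integers $n_j$, put $m_j=c_j\sqrt{\alpha\bar\alpha n_j}$. Let $\Gamma=m_{j_0}$ on $[0,n_{j_0}]$, and $\Gamma=m_j$ on $(n_{j-1},n_j]$ for $j>j_0$. Let $z_j$ be the alarm point at time $n_j$ with the fewest rejections.

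Choose the $n_j$ successively, so large that the following hold:
\begin{enumerate}
\item $\PP(\max_{n\le n_j}M_n>m_j)\le3(1-\Phi(c_j))$;
\item $G(z_j)\le c_j^2/2+1$;
\item every $q>\alpha$ with $\ell_q(z_j)\ge0$ satisfies $\ell_q(z_i)\le1/j$ for all $i<j$.
\end{enumerate}
The first is possible by Donsker's theorem and the reflection principle. The second is possible because $G(z_j)\to c_j^2/2$ as $n_j\to\infty$. For the third, note that $\ell_q(z_j)/n_j$ is concave in $q$, vanishes at $\alpha$, and tends to $-\kl(\alpha,q)$. So the set of such $q$ shrinks to $\alpha$.

By (1), $P_\alpha(\Gamma)\le\delta$. Suppose that some cover has total price below $1$. By (3), a line of it that covers both $z_i$ and $z_j$, with $i<j$, costs at least $e^{-1/j}$. This is impossible for large $j$. So from some index on, the $z_j$ are covered by distinct lines. By \eqref{eq:ell} and (2), these cost at least $\sum e^{-c_j^2/2-1}=\infty$, a contradiction.\hfill$\Box$

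\section{Proof of Theorem~\ref{thm:dim}}

For $z=(t,x)$ with $t>0$, put $\theta_z=x/t$ and $G(z)=|x|^2/(2t)$. Then
\begin{equation}\label{eq:elld}
\ell_\theta(z)=G(z)-t|\theta-\theta_z|^2/2 .
\end{equation}

\subsection{Part (a)}
We follow the proof of Theorem~\ref{thm:bern}. The alarm set $\cA$ is now open. Put
\[
J=\int_{\cA}\frac{G(z)}t\,(2\pi t)^{-d/2}e^{-G(z)}\,dz .
\]
The symbols $C_1,C_2$ denote absolute constants.

\emph{Bounding $J$.} For a standard normal $X$, Gaussian integration by parts gives $\E|X|^2v^2=d\,\E v^2+2\E[v\,X\cdot\nabla v]$. Hence $\E|X|^2v^2\le2d\,\E v^2+4\E|\nabla v|^2$. Apply this to $v=f-\E f$ with $f\in C_c^\infty(O)$. With the Poincar\'e inequality and $\E|X|^2=d$, we obtain
\[
\E[|X|^2;X\notin O]\cdot\E f^2\le(3d+4)\,\E|\nabla f|^2 .
\]
In \eqref{eq:spectral}, let $O_i$ be the open $\eta$-neighbourhood of the union of the sets $\{x:(e^u,e^{u/2}x)\in K\}$ over the $i$th interval. As $\eta\to0$, each point of $\cA$, in these coordinates, is eventually excluded. Fatou's lemma gives
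\begin{equation}\label{eq:Jd}
J\le(3d+4)\log\frac1{1-P(K)} .
\end{equation}

\emph{Neighbourhoods.} Let $z=(t,x)\in\cA$ with $G=G(z)\ge d$, and put $\theta=\theta_z$. For $v=(\tau,\xi)$, write $r=\xi-\theta\tau$, so that $\ell_\theta(v)=\theta\cdot r+G\tau/t$. With $\eps=1/12$, define
\[
R_z=z+\{v:\ |\ell_\theta(v)|\le\eps,\ \|r\|_\infty\le\eps\sqrt t\}.
\]
This set has volume $2\eps(2\eps\sqrt t)^dt/G$. On it, $|\tau|\le\eps t(1+\sqrt{2Gd})/G\le t/2$. A point $z'=(t',x')\in R_z$ has $|\theta_{z'}-\theta|\le\eps\sqrt{dt}/t'$, so $G-\eps\le G(z')\le G+d$ by \eqref{eq:elld}.

Since $K$ is convex and $z\notin K$, at least half of $R_z$ lies in $\cA$. So $R_z$ contributes at least $C_1^{-d}e^{-G}$ to $J$. If two such sets $R_y$ and $R_z$ share a point at time $t'$, then both centres have time at most $2t'$, and $|\theta_y-\theta_z|^2\le8\eps^2d/t'$. By \eqref{eq:elld}, $\ell_{\theta_z}(y)\ge G(y)-d$.

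\emph{Selection.} As $K$ is convex and contains the time axis, $G>0$ on $\cA$, and $\cA$ is closed under multiplication by scalars greater than $1$. If $G<d$ somewhere on $\cA$, then $G=d$ somewhere on $\cA$, and $U(K)\le1\le(eC_1)^dJ$.

Otherwise, treat the classes $\lfloor G\rfloor=d,d+1,\dots$ in turn. In each class, select a maximal family of points whose sets $R_z$ are disjoint from one another and from those selected earlier. The resulting family is countable. Every $R_y$ meets a selected $R_z$ with $G(z)\le G(y)+1$. So the half-spaces with parameters $\theta_z$ and prices $e^{d+1-G(z)}$ cover $\cA$.

In both cases $U(K)\le C_2^dJ$. Together with \eqref{eq:Jd} and $U(K)\le1$, this proves (a).

\subsection{Part (b)}
Let $\mathcal M=\{2.4\,i:1\le i\le L\}^{d-1}$. For $m\in\mathcal M$, put $\theta_m=(\beta,m)\in\R^d$, and let
\[
K=\{z:\ \ell_{\theta_m}(z)\le\beta^2/2\text{ for all }m\in\mathcal M\}.
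\]
We keep $L$ fixed and let $\beta\to\infty$.

\emph{The probability.} Let $\tau$ be the first time at which $(t,W_t)$ reaches one of the hyperplanes $\ell_{\theta_m}=\beta^2/2$. The probability of reaching hyperplane $m$ at time $\tau<\infty$ is $e^{-\beta^2/2}$ times the probability of the same event under drift $\theta_m$. Under that drift, write $W_t=\theta_mt+(B^0_t,B_t)$ with a standard Brownian motion $(B^0,B)$. Then
\[
\ell_{\theta_{m'}}(t,W_t)=\beta^2t/2+\beta B_t^0+m'\cdot(mt+B_t)-|m'|^2t/2 .
\]
Hence $\tau\to1$ almost surely. The event requires $m$ to be a nearest point of $\mathcal M$ to $m+B_\tau/\tau$. In each coordinate where $m$ is interior to the grid, the limiting probability of this is $\gamma=2\Phi(1.2)-1<0.77$. Summing over $m$ gives
\[
P(K)\le(1+o(1))\,e^{-\beta^2/2}(2+L\gamma)^{d-1}.
\]

\emph{The price.} The point $z_m$ with time $1$ and position $(\beta-|m|^2/(2\beta)+\beta^{-2},\,m)$ satisfies $\ell_{\theta_m}(z_m)=\beta^2/2+1/\beta$. So it is an alarm point, and $G(z_m)=\beta^2/2+o(1)$. Let $\mu$ be as in the statement, and let $\theta'$ denote the last $d-1$ coordinates of $\theta$. By \eqref{eq:elld},
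\[
\sum_me^{-G(z_m)}\le\int\sum_me^{-|\theta'-m|^2/2}\,\mu(d\theta)\le\vartheta^{d-1}\mu(\R^d),\qquad
\vartheta=\sum_{i\in\mathbb Z}e^{-2.88\,i^2}<1.113 .
\]
The last step uses that a periodised Gaussian is largest at the lattice points, since its Fourier coefficients are positive. Therefore, uniformly in $\mu$,
\[
\frac{\mu(\R^d)}{P(K)}\ge(1-o(1))\Big(\frac L{\vartheta(2+L\gamma)}\Big)^{d-1}.
\]
As $\vartheta\gamma<6/7$, the right-hand side exceeds $(7/6)^{d-1}$ once $L$ and then $\beta$ are large. A cover by half-spaces is the special case in which $\mu$ puts mass $\Delta_j$ at each $\theta_j$.\hfill$\Box$

\end{document}
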